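# On the Exchange Rate between Hints and Examples in Near-perfect Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization requires prior knowledge. This paper determines how many examples a given amount of that knowledge can be worth, when the data are noise-free, the output space is finite, the inputs are sampled uniformly, and the goal is near-perfect generalization. Any $b$-bit hint about the target can be replaced by $b+O(1)$ extra random examples. For binary outputs $b+4$ examples suffice, and $b$ are sometimes necessary. More generally, with binary outputs, any $K$ generalizers can be merged into one that uses $t$ extra examples. On every target it fails at most $\max(1,10K2^{-t})$ times as often as the best of them, up to a vanishing additive term. This factor is optimal up to a constant, and $t=0$ is allowed. These are limit theorems: $b$, $K$ and $t$ are fixed, the numbers of seen and unseen inputs grow, and the error tolerances tend to zero, that of the merged generalizer more slowly. They rest on a law that holds for every prior. With high probability, two targets of non-negligible posterior probability either agree on almost all unseen inputs or disagree on at least about half of them.

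## 1. Introduction

### 1.1 Background

Wolpert [1] showed that agreement with a training set, taken alone, says nothing about the error off that set. A generalizer that works must embody an assumption about the target. Section 5 of [1] carries this argument to *meta-generalization*, the problem of choosing or combining generalizers, and shows that cross-validation also depends on an assumption. These observations grew into the no-free-lunch theorems [2].

Those theorems say that prior knowledge is necessary. They leave open how much a given amount of it is worth. Suppose that we hold $K$ generalizers, and that a rival is told which one suits the target. The rival has a hint of $\log_2K$ bits. Conversely, any learner that receives $b$ bits about the target is a family of $2^b$ generalizers. How many more examples do we need to catch up?

The standard method tests the $K$ hypotheses on held-out examples. If one hypothesis is exact, then $\eta^{-1}\ln(K/\eta)$ such examples give error at most $\eta$ with probability $1-\eta$ [3]. This number diverges as $\eta\to0$, even for $K=2$. Oracle inequalities for cross-validation [4, 5] compare with candidates trained on only part of the data, or else need stability assumptions. Luo and Barber [6] prove related limits on black-box comparison of algorithms at the full sample size. The missing examples cannot be ignored, because a single example can change the probability of success by a constant (section 4.3).

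### 1.2 Issues addressed

Section 4 of [1] judges a generalizer by its probability of generalizing perfectly. We use the corresponding probability of generalizing nearly perfectly, and ask three questions.

1. Can a hint be replaced by a number of examples that does not depend on the required accuracy?

2. What can be guaranteed with no extra examples at all?

3. When only a few targets remain plausible, how far apart can they be?

The first two depend on the third. A rival target at distance $d$ from the truth survives each new example with probability about $1-d$. The divergence in the hold-out bound comes from small values of $d$.

### 1.3 Synopsis

Section 3 answers question (3). When both the seen and the unseen inputs are numerous, no prior makes distances bounded away from the ends of $(0,1/2)$ likely among the targets of non-negligible posterior probability (Theorem 1). For binary outputs only distances near $0$ and $1/2$ remain. The main argument is in appendix A.

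Section 4 answers questions (1) and (2) in the same limit (Theorems 2 and 3). Nothing is assumed about the candidates or the target. There are two restrictions. The candidates are held to a smaller error tolerance than the merged generalizer, and the merged generalizer is not claimed to be computationally efficient.

Sudden transitions to perfect generalization are known in particular models [7, 8]. General descriptions of posteriors come from pinning and overlap concentration [9, 10]. These perturb the model or average over the amount of data, which washes out effects at the scale of one example. For arbitrary codes, Rudra and Uurtamo [11] study decoding lists under random errors, assuming a minimum distance. Theorem 1 holds at a fixed sample size and assumes no minimum distance. We know of no earlier form of it or of Theorem 2.

Several tools are borrowed. We use the first-order projection and the reverse martingale property of U-statistics [12, 13], the telescoping of conditional entropies from [9], and a positivity argument in the style of Delsarte [14]. The intuition that fluctuations of information widen a threshold comes from channel dispersion [15].

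## 2. Preliminaries

### 2.1 The setting

As in [1], the input space $X$ has $n$ elements and the output space $Y$ has $r\ge2$ elements. We identify $Y$ with the integers modulo $r$. A target is a function $f:X\to Y$.

Let $x_1,\dots,x_n$ be a uniformly random ordering of $X$, independent of $f$, and put $S_i=\{x_1,\dots,x_i\}$. The training set $\theta_i$ consists of the pairs $(x,f(x))$ with $x\in S_i$. We write $S+x$ and $S-x$ for adding and removing a point.

A *generalizer on $m$ examples* is a possibly randomized map $G$ from $\theta_m$ to a hypothesis $h:X\to Y$. Its off-training-set error is
$$\mathrm{Er}(f,h,\theta_m)=\frac{|\{x\notin S_m:h(x)\ne f(x)\}|}{n-m}.$$
Its *failure probability* on $f$ at tolerance $\varepsilon$ is
$$\delta_\varepsilon(G,f)=P\big(\mathrm{Er}(f,G(\theta_m),\theta_m)>\varepsilon\big).$$

### 2.2 Two elementary facts

Let $f$ be uniform on a non-empty set $C$ of functions. For any function $g$, the *list* of $g$ at $S$ is the set of members of $C$ that agree with $g$ on $S$. Write $\Lambda(g,S)$ for its size. For a fixed function $u$ and fixed sets $S\subset S'$,
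$$\mathbb E\,\frac{\Lambda(f+u,S)}{\Lambda(f,S)}\le1,\qquad \mathbb E\,\frac{\Lambda(f,S)}{\Lambda(f,S')}\le r^{|S'\setminus S|}.\tag{2.1}$$
The first expectation is $|C|^{-1}$ times a sum of sizes of disjoint lists. The second inequality follows by applying the first at $S'$ and summing over all $u$ supported on $S'\setminus S$.

**Lemma 1.** *Let $R$ be a uniformly random $j$-element subset of a finite set, and let $\Psi$ be a random variable with values in $[0,1]$. The average over $x$ of $(\mathbb E[\Psi\mid x\in R]-\mathbb E\Psi)^2$ is at most $1/j$.*

**Proof.** Put $a(x)=\mathbb E[\Psi\mid x\in R]-\mathbb E\Psi$. Its average is zero. Let $\sigma^2$ be the average of $a^2$. By Cauchy–Schwarz and the variance bound for sampling without replacement,
$$\sigma^2=\mathbb E\Big[(\Psi-\mathbb E\Psi)\,\frac1j\sum_{x\in R}a(x)\Big]\le\frac{\sigma}{\sqrt j}.\qquad∎$$

## 3. The distances between plausible targets

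Put
$$d(f,g)=\frac{|\{x:f(x)\ne g(x)\}|}{n-m}.$$
If $f$ and $g$ agree on $S_m$, this is their off-training-set distance. Call the pair *$\eta$-forbidden* if $\eta\le d(f,g)\le\frac12-\eta$, or if $r=2$ and $d(f,g)\ge\frac12+\eta$.

**Theorem 1.** *For every $r\ge2$ and $\eta>0$ there is an $N$ with the following property. If $m\ge N$ and $n-m\ge N$, and $f$ is drawn from any prior, then with probability at least $1-\eta$ no two functions $g,g'$ with*
$$P(f=g\mid\theta_m)\ge\eta,\qquad P(f=g'\mid\theta_m)\ge\eta$$
*form an $\eta$-forbidden pair.*

The essential case is a uniform prior on a set. It is proved in appendix A.

**Lemma 2.** *Fix $r$, $\Lambda_0$ and $\eta>0$. Let $f$ be uniform on $C$. The probability that the list of $f$ at $S_m$ has size at most $\Lambda_0$ and contains a $g$ with $(f,g)$ $\eta$-forbidden tends to zero as $\min(m,n-m)\to\infty$, uniformly in $C$.*

**Proof of Theorem 1.** Let $\mu$ be the prior and $C_w=\{g:\mu(g)>w\}$, so that $\int_0^\infty|C_w|\,dw=1$. Suppose that a labeling of $S_m$ has prior probability $p$ and admits a forbidden pair as in the theorem. For $\eta p/2\le w<\eta p$, its list in $C_w$ contains that pair and has size at most $2/\eta$.

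By Lemma 2, for large $N$ the expected number of such lists in $C_w$ is at most $\eta^2|C_w|/2$. Integrating over $w$ shows that $\eta/2$ times the exceptional probability is at most $\eta^2/2$. ∎

Here is the idea behind Lemma 2. Corrupt one training label, at an unknown position. If forbidden pairs are common, the corrupted data have many explanations, with different corrupted positions. These explanations predict some new labels with probability above $1/2$. Symmetry among the examples then upgrades this advantage to an online predictor that makes a bounded number of mistakes. Hence many explanations are nearly equal. But nearly equal functions rarely differ at two randomly chosen inputs, whereas two explanations differ at both of their corrupted positions.

## 4. The price of meta-generalization

Put
$$C_r=2r^2(r-1)^2+2,\qquad \kappa=\max(1,\,C_rK2^{-t}).$$
In particular $C_2=10$.

**Theorem 2.** *Fix integers $r\ge2$, $K\ge1$, $t\ge0$ and a number $\eta>0$. There are $\varepsilon>0$ and $N$, depending only on these, with the following property. Let $m\ge N$ and $n-m\ge N$, and let $G_1,\dots,G_K$ be any generalizers on $m$ examples. Then there is a generalizer $G$ on $m+t$ examples such that, for every target $f$,*
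$$\delta_\eta(G,f)\le\kappa\,\min_k\delta_\varepsilon(G_k,f)+\eta.\tag{4.1}$$

For $K=2^b$ we have $\kappa=1$ as soon as $t\ge b+\log_2C_r$. For binary outputs $t=b+4$ suffices, whatever the value of $\eta$.

### 4.1 Competing with exact identification

Let an index $k\in\{1,\dots,K\}$ and a target $f$ have a joint prior $\mu$. Let $\delta$ be the least probability of failing to identify $f$ exactly from $k$ and $\theta_m$.

**Lemma 3.** *Fix $r,K,t$ and $\eta>0$. If $\min(m,n-m)$ is large enough, then for every $\mu$ some generalizer that sees only $\theta_{m+t}$ has error greater than $\eta$ with probability at most $\kappa\delta+\eta$.*

**Proof.** All $o(1)$ terms refer to $\min(m,n-m)\to\infty$ and are uniform in $\mu$. By Theorem 1 we may choose $\rho=o(1)$ so that its conclusion holds with $\rho$ in place of $\eta$. Call two functions *near* if $d<\rho$ and *far* if $d>\frac12-\rho$.

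For each $k$, let $w_k\ge w_k'$ be the two largest values of $P(k,f=g\mid\theta_m)$, attained at $g_k\ne g_k'$. Put $\omega=\mathbb E\sum_kw_k'$. Then
$$\mathbb E\sum_kw_k=1-\delta,\qquad\omega\le\delta.$$
Order the $2K$ candidates $(k,g_k),(k,g_k')$ by decreasing weight. Output the first one that agrees with the $t$ extra examples, or anything if none does.

The truth is not a candidate with probability $\delta-\omega$. If it is a candidate, failure requires the survival of an earlier candidate that is not near it. A far pair agrees on the extra examples with probability at most $(\frac12+\rho)^t$. Pairs that are neither near nor far contribute $o(1)$, since outside an event of probability $\rho$ their smaller weight is below $\rho$. Each second-place candidate belongs to fewer than $2K$ pairs. The failure probability is therefore at most
$$\delta-\omega+2^{-t}\Big(2K\omega+\sum_{k<l}I_{kl}\Big)+o(1),\tag{4.2}$$
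where
$$I_{kl}=\mathbb E\big[\min(w_k,w_l)\,\mathbf 1\{g_k,g_l\text{ are far}\}\big].$$

We now bound the confusion between two indices by the confusion within each. Let $T=S_{m+2}$, and for $y\in Y^T$ put
$$u_k(y)=\max\{\mu(k,g):g|_T=y\}.$$
Define
$$Q_{kl}=\mathbb E\sum_{y,y'}\min(u_k(y),u_l(y')),$$
where the sum is over ordered pairs that differ exactly at $x_{m+1}$ and $x_{m+2}$.

For $z\in T$, let $A_z$ be the adjacency operator on $Y^T$ that joins labelings differing exactly at $z$. It is symmetric and has norm $r-1$. For any real function $\chi$ on $Y^T$,
$$0\le\Big\|\sum_zA_z\chi\Big\|^2\le(m+2)(r-1)^2\|\chi\|^2+\sum_{z\ne z'}\langle\chi,A_zA_{z'}\chi\rangle.$$
Take $\chi=\mathbf 1\{u_k>w\}-\mathbf 1\{u_l>w\}$, integrate over $w>0$, and average over $T$. Since $\int\|\chi\|^2dw=\sum_y|u_k(y)-u_l(y)|\le1$, we get
$$2Q_{kl}\le Q_{kk}+Q_{ll}+\frac{(r-1)^2}{m+1}.\tag{4.3}$$

A labeling of $S_m$ with prior probability $p$ contributes $r^2(r-1)^2$ terms to $Q_{kk}$. Each is the smaller of the weights of two distinct functions, so it is at most $pw_k'$. Thus
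$$Q_{kk}\le r^2(r-1)^2\,\mathbb Ew_k'.$$
A far pair differs at both $x_{m+1}$ and $x_{m+2}$ with probability at least $\frac14-o(1)$. Thus $Q_{kl}\ge I_{kl}/4-o(1)$. Substituting in (4.3) and summing gives
$$\sum_{k<l}I_{kl}\le2r^2(r-1)^2K\omega+o(1).$$
Hence (4.2) is at most $\delta+(C_rK2^{-t}-1)\omega+o(1)\le\kappa\delta+o(1)$. ∎

### 4.2 Competing with arbitrary generalizers

**Proof of Theorem 2.** Consider the finite zero-sum game in which one player chooses a deterministic generalizer $G$ and the other chooses $(k,f)$. The loss is $\delta_\eta(G,f)-\kappa\delta_\varepsilon(G_k,f)$. By the minimax theorem, it suffices to find, for each prior $\mu$ on $(k,f)$, a generalizer whose average failure probability is at most $\kappa\bar\delta+\eta$, where $\bar\delta=\mathbb E_\mu\delta_\varepsilon(G_k,f)$.

Choose $N>t$ large enough for Lemma 3 at tolerance $\eta/4$, and let $\Omega=S_{m+N}$. Correct the hypothesis of $G_k$ on the training set. It then equals $f$ throughout $\Omega$, except with probability at most $\bar\delta+N\varepsilon$.

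Given $\Omega$, the training inputs are uniform within $\Omega$. Apply Lemma 3 with input space $\Omega$ to the law of $(k,f|_\Omega)$. This gives a hypothesis $h_\Omega$ on $\Omega$, computed from $\Omega$ and $\theta_{m+t}$. Let $\mathcal B$ be the set of functions that differ from $h_\Omega$ on at most a fraction $\eta/4$ of $\Omega\setminus S_{m+t}$. Averaging over $\Omega$,
$$P(f\notin\mathcal B)\le\kappa(\bar\delta+N\varepsilon)+\eta/4.$$

Our generalizer draws the unlabeled points $\Omega\setminus S_{m+t}$ itself. It outputs a sample $h$ from the posterior given $\theta_{m+t}$, conditioned on $\mathcal B$. If $\mathcal B$ has posterior probability zero, it outputs anything.

Fix $\theta_{m+t}$, $\Omega$ and $h_\Omega$, and let $p$ be the posterior probability of $\mathcal B$. Let $e$ be the probability that two independent posterior samples differ on more than a fraction $\eta$ of $X\setminus S_{m+t}$, but on at most a fraction $\eta/2$ of $\Omega\setminus S_{m+t}$. The conditional probability that $f\in\mathcal B$ and $h$ fails is at most $\min(p,e/p)\le\sqrt e$.

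The posterior does not depend on the unlabeled points, so Chebyshev's inequality gives $\mathbb Ee\le1/(\eta^2(N-t))$. The total failure probability is at most
$$\kappa\bar\delta+\kappa N\varepsilon+\frac\eta4+\frac1{\eta\sqrt{N-t}}.$$
Take $N$ large and then $\varepsilon$ small. ∎

### 4.3 The rate cannot be improved

**Theorem 3.** *Let $K=2^b$. For every $r\ge2$ and $t\ge0$, Theorem 2 becomes false for small $\eta$ if $\kappa$ is replaced by a constant $\kappa'<\max(1,K2^{-t})$.*

**Proof.** We may assume $\kappa'\ge0$. On a uniformly random target, every generalizer has error above $1/4$ with probability tending to one. This excludes $\kappa'<1$.

Now let $X=\mathbb F_2^D$, and take as targets the parities $x\mapsto a\cdot x$, using two of the output values. Let $G_k$ output a uniformly random consistent parity whose first $b$ coefficients encode $k$, if there is one. Put $m=D-b+s$ and $\lambda=2^{-s}$, and let $D\to\infty$ with $s$ fixed. Treating the inputs as independent changes probabilities by $o(1)$.

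For the correct $k$, let $Z$ be the number of parities from which $G_k$ chooses. Then $\mathbb E(Z-1)\le\lambda$. So on each parity the best candidate fails with probability at most
$$\mathbb E(1-1/Z)+o(1)\le\lambda/2+o(1).$$

Let $Z'$ be the number of all parities consistent with $m+t$ examples, and put $\lambda'=K2^{-t}\lambda$. Then $\mathbb E(Z'-1)\to\lambda'$ and $\mathbb E(Z'-1)(Z'-2)\le\lambda'^2$. For $\eta<1/4$, no hypothesis is within $\eta$ of two of them. Averaged over all parities, any $G$ therefore fails with probability at least
$$\mathbb E(1-1/Z')-o(1)\ge\tfrac12\mathbb E\big[(Z'-1)-(Z'-1)(Z'-2)\big]-o(1)\ge\tfrac12\lambda'(1-\lambda')-o(1).$$
If $\kappa'<K2^{-t}$, this exceeds $\kappa'\lambda/2+\eta$ for large $s$ and small $\eta$. ∎

In this example $Z'=2$ has non-vanishing probability for large $s$. So the distance $1/2$ allowed by Theorem 1 does occur.

### 4.4 Discussion

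Theorem 2 is consistent with [1, 2]. On most targets all the candidates fail, and (4.1) says nothing. The assumption that some candidate suits the target is still needed. Knowing which one is worth at most $\log_2K+O(1)$ examples.

Theorem 2 also holds, for $m\ge N$, when inputs are drawn independently from any *known* distribution $\pi$ on a finite set and the error is $\pi(h\ne f)$. In section 4.2, let $\Omega$ consist of the positions in a randomly shuffled sequence of $m+N$ independent inputs. Given that sequence, the training positions are uniform, and the proof goes through unchanged.

## 5. Conclusion

The following conclusions hold for noise-free data, a fixed finite output space, and large numbers of seen and unseen inputs.

1. Under every prior, the targets of non-negligible posterior probability are, with high probability, pairwise nearly equal or at distance at least about $1/2$.

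2. For near-perfect generalization in the sense of Theorem 2, the worst-case value of a $b$-bit hint is $b+O(1)$ examples. For binary outputs it lies between $b$ and $b+4$.

3. In the same sense, merging $K$ arbitrary generalizers with no extra examples multiplies the failure probability by a factor of order $K$ in the worst case.

Three problems remain open.

1. The proof gives no useful bounds on $N$ and $\varepsilon$. Can $N$ and $1/\varepsilon$ be polynomial in $K/\eta$?

2. Does the same exchange rate hold for expected error, when the candidates are only moderately accurate?

3. When can the merged generalizer be computed efficiently?

## Appendix A. Proof of Lemma 2

Suppose that the probability in Lemma 2 stays above some $\alpha>0$ along a sequence with $\min(m,n-m)\to\infty$. We pass to subsequences freely, and inequalities are asserted for sufficiently late terms. Put $T=S_{m+2}$.

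### A.1 Corrupting one label

Pass to a subsequence on which $P(\Lambda(f,T)=k)$ converges for each $k$. Choose $\Lambda_*\to\infty$ so slowly that
$$\lim_{J\to\infty}\limsup P\big(J<\Lambda(f,T)\le\Lambda_*\big)=0.\tag{A.1}$$
Choose $j\to\infty$ with $j\le m/2$ and $r^j=o(\Lambda_*)$, and put $B=S_{m-j}$. Call $g\in C$ *light* if $\Lambda(g,B)\le\Lambda_*$. By (2.1),
$$P\big(\Lambda(f,T)\le\Lambda_0,\ f\text{ not light}\big)\le\Lambda_0r^{j+2}/\Lambda_*\to0.\tag{A.2}$$

Pick $z$ uniformly in $B$. Obtain $v\in Y^B$ from $f|_B$ by adding a uniformly random nonzero value at $z$. Let $C(v)$ be the set of light functions that differ from $v$ at exactly one point of $B$. Given $B$, $v$ and the event that $f$ is light, $f$ is uniform on $C(v)$.

For $S\supset B$, $x\notin S$ and light $f$, define
$$M(S)=\frac{|\{g\in C(v):g=f\text{ on }S\setminus B\}|}{|B|},\qquad\tau(S,x)=\frac{M(S+x)}{M(S)}.$$
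If $f$ is not light, put $M=0$ and $\tau=1$.

Let the data $\mathcal D_i$ consist of $x_1,\dots,x_i$, the word $v$, the labels on $S_i\setminus B$, and whether $f$ is light. For light $f$, the number $\tau(S_i,x)$ is the conditional probability, given $\mathcal D_i$ and $x$, of the true label at $x$.

The functions counted by $M(T)$ lie in the lists of $f+u$ for $(r-1)|B|$ shifts $u$ that do not depend on $f$. So (2.1) gives
$$\mathbb E[M(T)/\Lambda(f,T)]\le r-1.\tag{A.3}$$
Light functions have $\Lambda(f,T)\le\Lambda_*$. By (A.1) and (A.3), $M(T)$ is therefore bounded in probability.

Pick $z'$ uniformly in $B-z$. The triple $(T-z-z',z,z')$ is independent of $f$ and has the law of $(S_m,x_{m+1},x_{m+2})$. With probability at least $\alpha\eta^2/(r-1)-o(1)$, the list at $T-z-z'$ has size at most $\Lambda_0$ and contains a forbidden partner $g$ of $f$ with
$$g(z)=v(z),\qquad g(z')\ne f(z').$$
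Since $f$ is uniform in its list, (A.2) shows that such a short list contains a non-light function with probability $o(1)$. By (A.3), we can also require $M(T)\le M_0$ at a cost of $r\Lambda_0/M_0$ in probability. Fix $M_0$ large. All these conditions then hold together with probability at least $4c_1$, for a constant $c_1>0$.

The partner $g$ lies in $C(v)$ and differs from $v$ exactly at $z'$. Different choices of $z'$ thus give different partners. With probability at least $2c_1$, at least a fraction $2c_1$ of the choices of $z'$ succeed. Then $M(T)\le M_0$, and at least $c_1|B|$ of the functions counted by $M(T)$ are forbidden partners of $f$.

Draw $\tilde g$ uniformly from the functions counted by $M(T)$, independently of everything else given $\mathcal D_{m+2}$. We have shown that
$$P\big(M(T)\ge c_1,\ (f,\tilde g)\text{ forbidden}\big)\ge c_2:=2c_1^2/M_0.\tag{A.4}$$

### A.2 A new example often leaves more than half of the mass

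Let $\ell$ be a large integer and let $L\ge\ell^4$. Both are constant along the sequence. Write $o_\ell(1)$ for a quantity whose absolute value has a limit superior that tends to zero as $\ell\to\infty$, uniformly in $L$. Put
$$\varphi(u)=\min(2^{-\ell}u,1)^{1/\ell},\qquad V=S_{m-L},\qquad\mathcal V=(f,z,v,x_1,\dots,x_{m-L}).$$
The function $\varphi$ is nondecreasing and concave on $[0,\infty)$, with values in $[0,1]$. For late terms $B\subset V$.

We will fix $\ell$ and find an index $i\in[m+\ell,m+2\ell)$ such that
$$\gamma:=\mathbb E\big[\varphi(2M(S_{i+1}))-\varphi(M(S_i))\mid\mathcal V\big]\quad\text{satisfies}\quad P(\gamma\ge c)\ge c,\tag{A.5}$$
where $c>0$ does not depend on $L$.

*Choice of $i$.* For light $f$, let $p_i$ be the largest conditional probability of a label at $x_{i+1}$, given $\mathcal D_i$ and $x_{i+1}$. Further conditioning on $\tilde g$ does not change these probabilities. So the indicator of $f(x_{i+1})=\tilde g(x_{i+1})$ has conditional mean at most $p_i$. When $r=2$, so does its complement.

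Average these indicators over the $\ell$ values of $i$. By orthogonality of martingale differences, the average is within $\ell^{-1/2}$ in $L^2$ of the average of their conditional means. It is also within $\ell^{-1/2}+o(1)$ of $1-d(f,\tilde g)$. Hence (A.4) gives an $i$ with
$$\mathbb E\big[\mathbf 1\{M(T)\ge c_1\}(p_i-\tfrac12)_+\big]\ge c_2\eta-o_\ell(1).$$

Put $x=x_n$, $\tau=\tau(S_i,x)$ and $\xi=\varphi(M(S_i))$. Given $\mathcal V$ and $x_1,\dots,x_i$, the points $x$ and $x_{i+1}$ have the same law. By (2.1) applied to $C(v)$, we have $M(S_i)\ge r^{-3\ell}M(T)$ except with probability $r^{-\ell}$. When this holds and $M(T)\ge c_1$, we have $\xi\ge1/(4r^3)$ for large $\ell$. Since $p\ln(2p)\ge p-\frac12$, it follows that
$$\mathbb E[\xi(\ln2\tau)_+]\ge\frac{c_2\eta}{4r^3}-o_\ell(1).\tag{A.6}$$

*The ratio $\tau$ is nearly determined by $\mathcal V$ and $x$.* The conditional entropies $H_k=-\mathbb E\ln\tau(S_k,x)$ are nonincreasing and lie in $[0,\ln r]$. Pass to a subsequence on which $H_{m+k}$ converges for every fixed $k\ge0$. The limits form a monotone bounded sequence, so
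$$D:=H_i-H_{m+5L}=o_\ell(1).$$
The number $D$ is the expected relative entropy between the two predictive distributions. The negative part of their log ratio has expectation at most their expected total variation distance. By Pinsker's inequality,
$$\mathbb E\,|\ln\tau(S_{m+5L},x)-\ln\tau(S_i,x)|\le D+\sqrt{2D}=o_\ell(1).\tag{A.7}$$

Take two conditionally independent copies of $S_i$ given $(\mathcal V,x)$. Their union has at most $m+5L$ points. Pad it to that size with random points other than $x$. By symmetry, each copy together with the padded set has the conditional law of $(S_i,S_{m+5L})$. Applying (A.7) to both copies gives
$$\mathbb E\,|\ln2\tau-\zeta|=o_\ell(1),\qquad\zeta:=\mathbb E[\ln2\tau\mid\mathcal V,x].\tag{A.8}$$

*The effect of an example hardly depends on its input.* Put
$$\Delta=\ell\,[\varphi(2M(S_i+x))-\varphi(M(S_i))].$$
We always have $|\Delta|\le|\ln2\tau|$. If $M(T)\le2^{\ell-1}$, then $\Delta=\xi\,\ell((2\tau)^{1/\ell}-1)$, which is within $(\ln2\tau)^2/\ell$ of $\xi\ln2\tau$. The complementary event has probability $o_\ell(1)$. Also $P(\tau\le u)\le ru$, so $\ln2\tau$ has a bounded second moment. With (A.8), this gives $\mathbb E|\Delta-\xi\zeta|=o_\ell(1)$. Therefore
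$$\mathbb E\big(\mathbb E[\Delta\mid\mathcal V,x]\big)_+\ge\mathbb E[\xi\zeta_+]-o_\ell(1)\ge\mathbb E[\xi(\ln2\tau)_+]-o_\ell(1).\tag{A.9}$$

Apply Lemma 1, conditionally on $\mathcal V$, with $R=S_{i+1}\setminus V$ and $\Psi=\varphi(2M(S_{i+1}))$. It shows that $\mathbb E[\varphi(2M(S_i+x))\mid\mathcal V,x]$ is within $1/\sqrt L$, in root mean square, of its average over $x$. Conditioning $\varphi(M(S_i))$ on $x\notin S_i$ changes its mean by only $O(L/(n-m))$. Thus
$$\mathbb E\,\big|\mathbb E[\Delta\mid\mathcal V,x]-\ell\gamma\big|\le\ell/\sqrt L+o(1)=o_\ell(1).$$
Together with (A.6) and (A.9), this gives $\ell\,\mathbb E\gamma_+\ge c_2\eta/(4r^3)-o_\ell(1)$. Fix $\ell$ large. Since $\gamma\le1$, (A.5) follows.

### A.3 An online predictor with few mistakes

For $i+1\le s\le i+L+1$, define two averages over the sets $S$ with $V\subset S\subset S_s$:
$$U_s=\operatorname*{avg}_{|S|=i}\varphi(M(S)),\qquad U_s'=\operatorname*{avg}_{|S|=i+1}\varphi(2M(S)).$$
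Given $\mathcal V$, both are martingales as $s$ decreases, because $S_s$ is obtained from $S_{s+1}$ by deleting a uniform point outside $V$. Their difference $U_s'-U_s$ is at most $1$ and has conditional mean $\gamma$.

Let $F$ be the event that $U_s'-U_s\ge c/2$ for all these $s$. Stopping when this first fails gives $P(F\mid\mathcal V)\ge\gamma-c/2$. By (A.5), $P(F)\ge c^2/2$.

For $s=i+1,\dots,i+L$, predict the label of $x_{s+1}$ from $\mathcal D_s$ as follows. Let $M_y(S)$ be the part of $M(S)$ contributed by functions with value $y$ at $x_{s+1}$. Put
$$W(y)=\operatorname*{avg}_{|S|=i}\varphi(2M_y(S)).$$
Predict a maximizer $\hat y$ of $W$, with a fixed rule for ties.

If the true label $y$ differs from $\hat y$, concavity and monotonicity give
$$W(y)\le\tfrac12\big(W(y)+W(\hat y)\big)\le U_s.$$
Splitting the sets in $U'_{s+1}$ according to whether they contain $x_{s+1}$ gives
$$U'_{s+1}-U'_s=\frac{i+1-|V|}{s+1-|V|}\,\big(W(y)-U_s'\big).$$
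The fraction is at least $1/2$. So on $F$ every mistake changes $U'$ by at least $c/4$.

The squared increments of a $[0,1]$-valued martingale have expected sum at most $1$. The expected number of mistakes on $F$ is therefore at most $16/c^2$. Put $\beta=\lceil64/c^4\rceil$. With probability at least $c^2/4$, the event $F$ holds and there are at most $\beta$ mistakes.

On $F$ the target is light and $\varphi(2M(S_{i+1}))\ge c/2$. Hence $M(S_{i+1})\ge c'$ for a constant $c'>0$. None of $c$, $c'$, $\beta$ depends on $L$.

### A.4 The contradiction

By (A.1), choose $J$ so that $P(f\text{ light},\ \Lambda(f,T)>J)\le c^2/8$. Put $c_3=c^2/(8(\beta+1))$. Choose integers $0=L_0<L_1<\dots<L_{\beta+1}$ with
$$\frac{r^4J^2+1}{\sqrt{L_{q+1}}}\le\tfrac12\,c_3^2\,c'\,r^{-L_q}\qquad(0\le q\le\beta).\tag{A.10}$$
Now fix $L\ge\max(\ell^4,L_{\beta+1})$. Block $q$ consists of the predictions numbered $L_q+1,\dots,L_{q+1}$.

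Given $v$ and the ordering, call $g\in C(v)$ *good for $q$* if three conditions hold when $g$ is taken as the target:

- $\Lambda(g,T)\le J$;
- $M(S_{i+1})\ge c'$;
- the predictor makes no mistake in block $q$.

At most $\beta$ mistakes cannot meet all $\beta+1$ blocks. So for some $q$, the target $f$ is good with probability at least $c_3$. Fix this $q$.

If $f$ is good, let $M^*$ be $|B|^{-1}$ times the number of good functions that agree with $f$ on $S_{i+1+L_{q+1}}\setminus B$. Otherwise put $M^*=0$.

*Lower bound.* Given $\mathcal D_{i+1}$ and the ordering, a light $f$ is uniform on $|B|M(S_{i+1})$ functions. The good ones have at most $r^{L_q}$ different label sequences on the next $L_{q+1}$ inputs, because the predictor determines their labels in block $q$. Applying Cauchy–Schwarz to these classes, and then averaging,
$$\mathbb EM^*\ge c_3^2\,c'\,r^{-L_q}.\tag{A.11}$$

*Upper bound.* Each function counted by $M^*$ differs from $v$ at a single point $z'$. Those with $z'=z$ lie in fewer than $r$ lists at $T$, each of size at most $J$. They contribute at most $rJ/|B|=o(1)$.

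For the rest, take $z'$ uniform in $B-z$ and put $S=T-z-z'$. A counted function belonging to $z'$ lies in the list of $f$ at $S$. It differs from $f$ at $z$, and agrees with $f$ on the $L_{q+1}$ inputs that follow $T$. There are at most $r^2J$ such functions.

Put $R=\sqrt{L_{q+1}}$. By (2.1),
$$P\big(\Lambda(f,T)\le J,\ \Lambda(f,S)>R\big)\le r^2J/R.$$
Given $f$ and $S$, the point $z$ and the $L_{q+1}$ inputs following $T$ are exchangeable. For any fixed member of the list at $S$, the probability that $z$ is its only disagreement with $f$ among these points is at most $1/L_{q+1}$. Separating the cases $\Lambda(f,S)>R$ and $\Lambda(f,S)\le R$ gives
$$\mathbb EM^*\le\frac{r^4J^2}{R}+\frac R{L_{q+1}}+o(1)=\frac{r^4J^2+1}{\sqrt{L_{q+1}}}+o(1).$$
This contradicts (A.10) and (A.11). ∎
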